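# Maximin Surrogate Learning over All Counterfactual Couplings: Uniform Strong Concavity, Optimal Rates and Efficient Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the effect of a treatment on a surrogate marker predicts its effect on the clinical outcome depends on a coupling of potential outcomes that no trial identifies. A recent proposal is to choose the surrogate transformation with the best worst-case utility, but its theory needs a finite basis, a restricted family of couplings and a ridge penalty. We solve the problem with the transformation unrestricted and the worst case taken over every coupling compatible with the trial. Our main result is that noise in the outcome makes this problem uniformly well posed. If the outcome has a conditional density bounded above and below on an interval, the worst-case utility is strongly concave, jointly in the transformation and its dual certificate. The modulus does not depend on the distribution or dimension of the surrogates and covariates. Consequently, the maximin surrogate is unique and can be learned at the minimax rate of nonparametric regression. Its utility admits efficient root-$n$ inference under covariate shift, with no penalty, interiority condition or smoothness assumption on transport maps.

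**Keywords:** Surrogate evaluation; Partial identification; Optimal transport; Strong concavity; Minimax rate; Covariate shift.

## 1 Introduction

### 1.1 Background

A surrogate $S$ is useful if the treatment effect on some transformation $g(S)$ predicts the treatment effect on the outcome $Y$. For an individual patient, this is a statement about the joint law of the potential outcomes under the two arms. Randomization identifies only the two margins.

Liu et al. (2026) proposed choosing $g$ to maximize the worst-case reduction in mean-squared error over the unidentified coupling. They make three concessions to obtain a tractable theory. The transformation lies in a finite-dimensional span. The coupling is represented by a correlation matrix that is constant in the covariates and bounded away from norm one. Finally, asymptotic normality concerns a ridge-penalized target, and for the transformation it requires an interior optimizer. Their guarantee therefore does not cover every distribution compatible with the trial.

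It is not clear that the problem is well posed without these concessions. Under a fixed coupling, the curvature of the utility in a direction $h$ is $\mathbb E\{h(S^{(1)})-h(S^{(0)})\}^2$. Least favorable couplings solve an optimal transport problem and are often deterministic, so this curvature can vanish. For example, let $Y=S$ be uniform on $[0,1]$ in both arms. Then every nondecreasing $g$ with slope at most 2 is maximin. We show that such degeneracy disappears, uniformly, when the outcome is noisy given the surrogate.

### 1.2 Related literature

Optimal surrogate transformations were studied by Price et al. (2018) and Wang et al. (2020). The latter introduced the individual-level loss used here and minimized it under working independence of the arms. Margueritte et al. (2026) instead match conditional average effects, which are identified. The maximin formulation and its covariate-shift setting are due to Liu et al. (2026), the closest work to ours.

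For a prespecified estimand, sharp covariate-assisted bounds are conditional optimal transport values. Ji et al. (2023) introduced cross-fitted dual estimators of such bounds, and our estimator of the utility follows their construction. Lin et al. (2026) prove asymptotic normality for the quadratic cost, assuming smooth densities and smooth transport potentials. Those assumptions are unavailable here. The measures being transported are laws of $\{g(S),Y\}$, and they change with the unknown function $g$, which may have atoms and gaps in its range.

The same difficulty separates our result from the stability theory of optimal transport. Strong convexity of the Kantorovich dual is known for regular absolutely continuous sources (Delalande and Mérigot, 2023; Kitagawa et al., 2025). Ford (2026) obtains stability of plans for sources of dimension greater than one in the plane. Our measures may sit on finitely many disjoint segments. We also need curvature with respect to the positions of those segments.

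### 1.3 Our contributions

Theorem 1 shows that the sharp worst-case utility is uniformly strongly concave. Up to a constant, it is at least as curved as the utility under working independence. No condition is placed on the laws of $S$ and $X$, and no smoothness is required of $g$.

This inequality settles the statistical questions. The maximin transformation over all bounded functions exists and is unique (Theorem 2). Plugging in any estimate of the within-arm distributions gives regret quadratic in its error (Theorem 3), and the resulting rate is minimax optimal (Theorem 4). The unpenalized maximin utility can be estimated efficiently (Theorem 5). To our knowledge, these are the first such guarantees for a surrogate learned against all counterfactual couplings. Proofs are in the Appendix.

## 2 Target estimand and partial identification

### 2.1 Study setup and surrogate utility

For $a\in\{0,1\}$, let $Z^{(a)}=(S^{(a)},Y^{(a)})$ be the potential surrogate and outcome, with $Y^{(a)}\in[0,1]$. The surrogate and the covariates $X$ take values in arbitrary standard Borel spaces. A source trial provides $n$ independent copies of $(X,A,Z)$, where $Z=Z^{(A)}$ and $A$ is randomized with known probabilities $\pi_a>0$. An independent target sample provides $N$ covariates from $\mathbb Q_X$, which may differ from the source law $\mathbb P_X$.

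The law $P_{a,x}$ of $Z^{(a)}$ given $X=x$ is common to both populations. We factor it into the surrogate law $\mu_{a,x}$ and the conditional distribution function $F_a(y\mid s,x)$. Let $\mathcal Q$ contain all laws of $(X,Z^{(1)},Z^{(0)})$ with covariate law $\mathbb Q_X$ and conditional margins $P_{1,x}$ and $P_{0,x}$.

A transformation is a bounded measurable function $g(s,x)$; it may depend on $s$ alone. Write $\Delta_Y=Y^{(1)}-Y^{(0)}$ and $\Delta_g=g(S^{(1)},X)-g(S^{(0)},X)$. The sharp worst-case utility is
$$
\mathcal R(g)=\inf_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}\{\Delta_Y^2-(\Delta_Y-\Delta_g)^2\}.
$$
It is concave in $g$ and is unchanged by adding a function of $x$. Let $\mathbb E_\perp$ refer to the member of $\mathcal Q$ whose arms are independent given $X$, and put $\|h\|^2=\mathbb E_\perp\Delta_h^2$. A subscript $x$, as in $\mathcal R_x$ or $\|\cdot\|_x$, means that $\mathbb Q_X$ is replaced by a point mass at $x$.

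### 2.2 Partial identification through optimal transport

Define
$$
c(u,y;v,z)=2(y-z)(u-v)-(u-v)^2 .
$$
Then $\mathcal R_x(g)$ is the optimal transport cost, for $c$, between the two conditional laws of $\{g(S,x),Y\}$. Let $\Phi$ be the set of pairs of functions on $[0,2]\times[0,1]$ with $\varphi_1(0,0)=0$ and
$$
\varphi_1(u,y)=\min_{v,z}\{c-\varphi_0(v,z)\},\qquad \varphi_0(v,z)=\min_{u,y}\{c-\varphi_1(u,y)\}.
$$
This set is uniformly bounded, uniformly Lipschitz and compact. Each $\varphi_a$ is concave in its second argument, with slopes in $[-4,4]$.

For $g$ with values in $[0,2]$, a *certificate* is a pair $f_a(s,y,x)=\varphi_{a,x}\{g(s,x),y\}$, where $x\mapsto\varphi_x\in\Phi$ is measurable. Its value
$$
\mathcal V(f)=\mathbb E_\perp\{f_1(Z^{(1)},X)+f_0(Z^{(0)},X)\}
$$
is the same under every member of $\mathcal Q$, and so is identified. Kantorovich duality and measurable selection (Villani, 2009, Theorem 5.10 and Corollary 5.22; Aliprantis and Border, 2006, Theorem 18.19) give
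$$
\mathcal R(g)=\int\mathcal R_x(g)\,d\mathbb Q_X(x)=\max_{f\text{ a certificate for }g}\mathcal V(f).
$$
We measure a difference $\phi=f-f'$ of certificates by
$$
\|\phi\|_*^2=\mathbb E_\perp(\phi_1+\phi_0)^2+\sum_a\mathbb E_\perp\big[\mathrm{TV}\{\phi_a(S^{(a)},\cdot,X)\}^2\big],
$$
where TV is total variation in $y$.

## 3 Distributionally robust framework

### 3.1 Robust surrogate evaluation

**Assumption 1 (Outcome noise).** There are constants $0<m\le1\le M<\infty$ such that every $F_a(\cdot\mid s,x)$ has a density on $[0,1]$ with values in $[m,M]$.

Truncated normal regression models with bounded means and fixed variance satisfy this assumption. It allows very informative surrogates, since $M/m$ may be large.

**Theorem 1 (Uniform strong concavity).** *Suppose that Assumption 1 holds and $0<B<2$. There is a constant $C=C(m,M,B)$ with the following property. Let $g,g'$ take values in $[0,2]$, with $(g+g')/2\le B$, and let $f,f'$ be certificates for them. Then*
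$$
\|g-g'\|^2+\|f-f'\|_*^2\le C\left\{\mathcal R\Big(\frac{g+g'}2\Big)-\frac{\mathcal V(f)+\mathcal V(f')}2\right\}.\tag{1}
$$

With optimal certificates, (1) says that $\mathcal R$ is strongly concave. The proof has three stages. First, a least favorable coupling assigns disjoint rectangles of outcomes to different pairs of surrogate values. Adding their areas bounds the $\chi^2$ dependence between $g(S^{(1)})$ and $g(S^{(0)})$. Second, it follows that any group of patients matched almost entirely within itself contains both strongly harmed and strongly benefited types. Two such groups cannot have their values of $g$ shifted against each other without a first-order loss. Third, a Cheeger-type argument turns this rigidity into (1).

**Assumption 2 (Transformation class).** The class $\mathcal G$ is one of the following.

(i) All transformations with values in $[0,2]$.

(ii) A nonempty convex set of transformations with values in $[0,B]$, for some $B<2$. It is compact in the supremum norm, and its $\epsilon$-entropy in that norm is $O(\epsilon^{-\alpha})$ for some $0<\alpha<2$.

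Case (ii) accommodates transformations of the surrogate alone, drawn from a finite basis or a smoothness class. The range restriction in case (i) costs nothing, as the next result shows. Write $\mathcal R^*=\sup_{g\in\mathcal G}\mathcal R(g)$.

**Theorem 2 (Population solution).** *Under Assumptions 1 and 2, there are $g^*\in\mathcal G$ and a certificate $f^*$ for it with $\mathcal V(f^*)=\mathcal R^*$. Every $g\in\mathcal G$ and every certificate $f$ for $g$ satisfy*
$$
\|g-g^*\|^2+\|f-f^*\|_*^2\le C\{\mathcal R^*-\mathcal V(f)\}.\tag{2}
$$
*In case (i), $C$ depends only on $(m,M)$, and $g^*$ can be taken with values in $[0,2-1/(2M)]$. It is then the unique maximizer of $\mathcal R$ over all bounded transformations, up to differences of seminorm zero.*

### 3.2 Counterfactual alignment

Suppose that $0\in\mathcal G$. If $\mathcal R^*>0$, then $\mathbb E_{\mathbb Q}(\Delta_Y\Delta_{g^*})\ge\mathcal R^*/2$ for every $\mathbb Q\in\mathcal Q$. This is the alignment guarantee of Liu et al. (2026), now valid for all compatible distributions.

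If $\mathcal R^*=0$, then (2) gives $\mathcal R(g)\le-\|g\|^2/C$. Every nontrivial $g\in\mathcal G$ is then strictly worse than no surrogate under some compatible distribution. Applying $\mathcal R(tg)\le0$ as $t\downarrow0$ also gives $\inf_{\mathbb Q}\mathbb E_{\mathbb Q}(\Delta_Y\Delta_g)\le0$. Thus $\mathcal R^*>0$ holds exactly when $\mathcal G$ contains a uniformly aligned transformation.

## 4 Debiased estimation under covariate shift

### 4.1 Empirical optimization

Let $\widehat P_{a,x}$, with factors $\widehat\mu_{a,x}$ and $\widehat F_a$, be any estimate of $P_{a,x}$ computed from the trial. It need not satisfy Assumption 1. Let $\widehat{\mathcal R}_x$ be the corresponding utility, and let $\mathbb P_n$ and $\mathbb Q_N$ denote the two empirical measures.

In case (i), $\widehat g(\cdot,x)$ maximizes $\widehat{\mathcal R}_x$ for each $x$. In case (ii), $\widehat g$ maximizes $\mathbb Q_N\widehat{\mathcal R}_X$ over $\mathcal G$. We allow a tolerance of $1/n$, which permits a measurable choice. Let $\widehat f$ be a certificate for $\widehat g$ that is optimal under $\widehat P$ at every $x$.

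When $\widehat P$ is finitely supported, this is a convex program. Its objective is linear in the certificate, and each treated–control pair contributes the constraint $f_1+f_0+\Delta_g^2\le2\Delta_Y\Delta_g$.

### 4.2 Debiased transport of the utility

Let $\widehat w$ estimate $w=d\mathbb Q_X/d\mathbb P_X$, and put $\widehat\nu_a(x)=\int\widehat f_a\,d\widehat P_{a,x}$. We estimate $\mathcal R^*$ by
$$
\widehat{\mathcal R}=\mathbb Q_N(\widehat\nu_1+\widehat\nu_0)+\mathbb P_n\sum_a\frac{1(A=a)}{\pi_a}\,\widehat w(X)\{\widehat f_a(Z,X)-\widehat\nu_a(X)\}.\tag{3}
$$
All fitted quantities, including $\widehat g$, are cross-fitted over a fixed number of equal folds of both samples (Chernozhukov et al., 2018).

## 5 Theoretical properties

**Assumption 3 (Overlap).** The density ratio $w$ exists and is bounded.

With $H$ denoting Hellinger distance, define the nuisance error by
$$
\delta_x^2=\sum_a\Big\{H^2(\widehat\mu_{a,x},\mu_{a,x})+\int\sup_y|\widehat F_a-F_a|^2(y\mid s,x)\,d\mu_{a,x}(s)\Big\},\qquad
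\delta_n^2=\int\delta_x^2\,d\mathbb P_X .
$$
The outcome enters only through its distribution function, so its density need not be estimated.

**Theorem 3 (Regret).** *Suppose that Assumptions 1–3 hold. In case (i),*
$$
\mathcal R^*-\mathcal V(\widehat f)\le C(\delta_n^2+n^{-1}),
$$
*where $C$ depends only on $m$, $M$ and $\|w\|_\infty$. In case (ii), if $\delta_n=O_p(r_n)$, then*
$$
\mathcal R^*-\mathcal V(\widehat f)=O_p(r_n^2+n^{-1}+N^{-2/(2+\alpha)}).
$$
*The same bounds hold for $\mathcal R^*-\mathcal R(\widehat g)$, $\|\widehat g-g^*\|^2$ and $\|\widehat f-f^*\|_*^2$.*

For instance, suppose that there are no covariates and $S$ has $k$ levels. The empirical distributions satisfy $\mathbb E\delta_n^2=O(k/n)$, by the $\chi^2$ bound on $H^2$ and the Dvoretzky–Kiefer–Wolfowitz inequality. The expected regret in case (i) is therefore $O(k/n)$, however rare some levels are.

For continuous surrogates, let $X\in[0,1]^p$ and let $S^{(a)}$ lie in a known unit cube $\mathcal S_a\subset\mathbb R^d$. Let $p_a$ be the source density of $(S^{(a)},X)$. The model $\mathcal P_\beta$ requires Assumption 1, $p_a\ge m$ and $w\le L$. It also requires $p_a(\cdot)F_a(y\mid\cdot)$ to have $\beta$-Hölder norm at most $L$ for every $y$.

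**Theorem 4 (Minimax rate).** *Let $\mathcal G$ be as in case (i). For every $\beta>0$ there is an estimator with*
$$
\sup_{\mathcal P_\beta}\mathbb E\{\mathcal R^*-\mathcal R(\widehat g)\}\le Cn^{-2\beta/(2\beta+d+p)}.
$$
*Suppose that $\beta\ge1$, the two cubes are disjoint, and $1/m$, $M$ and $L$ are large enough. Then no estimator in $\mathcal G$ attains a smaller order, either for the regret or for $\|\widehat g-g^*\|^2$.*

This is the rate for regressing $Y$ on $(S,X)$. It is attained although no smoothness is assumed of $g^*$.

**Assumption 4 (Nuisance estimation).** We have $N/n\to\kappa\in(0,\infty)$, and $\widehat w$ is uniformly bounded. In each fold, $\|\widehat w-w\|_{L_2(\mathbb P_X)}=o_p(1)$ and $\delta_n^2+\delta_n\|\widehat w-w\|_{L_2(\mathbb P_X)}=o_p(n^{-1/2})$.

**Theorem 5 (Efficient inference).** *Under Assumptions 1–4, $\sqrt n(\widehat{\mathcal R}-\mathcal R^*)\to\mathcal N(0,\sigma^2)$ in distribution. Here, with $\nu_a^*(x)=\int f_a^*\,dP_{a,x}$,*
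$$
\sigma^2=\operatorname{Var}\Big[\sum_a\frac{1(A=a)}{\pi_a}w(X)\{f_a^*(Z,X)-\nu_a^*(X)\}\Big]+\kappa^{-1}\operatorname{Var}_{\mathbb Q_X}(\nu_1^*+\nu_0^*).
$$
*This is the nonparametric efficiency bound. It is consistently estimated from the sample variances of the summands in (3), and it is positive whenever $\mathcal R^*>0$.*

Wald intervals are thus asymptotically exact for a positive maximin utility. The least favorable coupling need not be unique, and constraints defining $\mathcal G$ may be active.

## 6 Discussion

Allowing every coupling and every transformation does not make maximin surrogate learning ill posed. Outcome noise supplies the curvature that would otherwise be imposed through a penalty or a margin on the ambiguity set.

Our results have limitations. Assumption 1 excludes binary and unbounded outcomes, whereas the restricted framework of Liu et al. (2026) allows them. The constant that our proof gives in (1) is dimension free but very large, and we have not optimized it. The lower bound in Theorem 4 uses arms with disjoint surrogate supports, although the upper bound does not. Finally, individual-level alignment does not by itself exclude the mean-effect surrogate paradox (VanderWeele, 2013).

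## Appendix A. Proof of Theorem 1

Constants in this appendix depend only on $(m,M,B)$.

### A.1 Reduction to finitely many surrogate values

Both sides of (1) are integrals over $x$, so fix $x$ and the elements of $\Phi$ that generate $f^+=f$ and $f^-=f'$. Both sides are then weakly continuous in the two laws of $\{g(S),g'(S),Y\}$. For the transport cost, see Villani (2009, Theorem 5.20). For the TV terms, recall that uniform convergence of concave functions implies almost everywhere convergence of their derivatives.

Replace each surrogate law by the empirical law of $k$ draws, keep the conditional outcome laws, and perturb the values of $g$ and $g'$ slightly. Letting $k\to\infty$ shows that it suffices to treat the following case.

The treated arm has $k$ equally likely *rows* $i$, and the control arm has $k$ equally likely *columns* $j$. Rows and columns are distinct *vertices*. Each vertex has an outcome density in $[m,M]$. The two transformations equal $u_i\pm h_i$ on rows and $v_j\pm h_j$ on columns, where
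$$
B\ge u_1>\dots>u_k\ge0,\qquad 0\le v_1<\dots<v_k\le B.
$$
We say that $(i,j)$ *precedes* $(i',j')$ if $i<i'$ and $j<j'$.

Let $\Pi$ be an optimal coupling for the midpoint transformation. Choose optimal potentials with
$$
\psi_i(y)=\min_{j,z}\{c(u_i,y;v_j,z)-\psi_j(z)\},\qquad \psi_j(z)=\min_{i,y}\{c(u_i,y;v_j,z)-\psi_i(y)\}.
$$
A *contact* is a point $(i,y,j,z)$ where the slack $c-\psi_i-\psi_j$ vanishes. The coupling $\Pi$ is carried by contacts. The *residual* of a contact is $r=y-z-(u_i-v_j)$, and $|r|\le3$. Exchanging the partners in two contacts gives
$$
(u-u')(z-z')+(v-v')(y-y')\ge(u-u')(v-v').\tag{4}
$$

For fixed $(i,j)$, the slack is a convex function of $y$ plus a convex function of $z$. This separability is the same as in the matching models of Galichon and Salanié (2022). Let $I_{ij}$ and $J_{ij}$ be the two intervals of minimizers in $[0,1]$. The contacts of $(i,j)$ form either $I_{ij}\times J_{ij}$ or the empty set.

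Since the cross terms are $-2yv_j$ and $-2zu_i$, we have $\max I_{ij}\le\min I_{i,j+1}$ and $\min J_{ij}\ge\max J_{i+1,j}$. Put
$$
a_{ij}=\min I_{ij},\qquad b_{ij}=1-\max J_{ij},\qquad\gamma_{ij}=k\,\Pi(i,j).
$$
Then $a_{ij}$ is nondecreasing in $j$, $b_{ij}$ is nondecreasing in $i$, and $\gamma$ is doubly stochastic. Assumption 1 gives
$$
m\,a_{ij}\le\sum_{l<j}\gamma_{il},\qquad\sum_{l\ge j}\gamma_{il}\le M(1-a_{ij}),\qquad\gamma_{ij}\le M|I_{ij}|.\tag{5}
$$
The same inequalities hold for columns, with $b$ and $J$.

The *reflection* $(u,y,v,z)\mapsto(B-u,1-y,B-v,1-z)$ preserves $c$. It reverses both orders and the sign of $r$, so each statement below has a reflected version.

### A.2 Geometry of the least favorable coupling

**Lemma 1.** *If $a_{ij}<1$ and $b_{ij}<1$, then $(i,a_{ij},j,1-b_{ij})$ is a contact.*

*Proof.* Put $y=a_{ij}<1$ and $z=1-b_{ij}>0$. It suffices to show that $(i,j)$ has some contact.

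The point $y$ minimizes $y'\mapsto2y'(u_i-v_j)-\psi_i(y')$. This function is a maximum of affine functions. The slopes active at $y$ are $2(v_l-v_j)$, over the contacts $(i,y,l,z')$. Since $y<1$, one of these contacts has $l\ge j$. If $y>0$, one also has $l\le j$.

Extend $\psi_j$ to all real $v$ by its defining formula. With $(i,y)$ fixed, the slack is then a nonnegative maximum of affine functions of $(v,z')$, so its zero set is convex. Hence $(i,j)$ has a contact when $y>0$. The case $z<1$ is symmetric.

If $y=0$ and $z=1$, we have contacts $(i,0,l,z')$ with $l\ge j$ and $(l',y',j,1)$ with $l'\ge i$. If both inequalities were strict, the left side of (4) would be nonpositive and the right side positive. So $l=j$ or $l'=i$. ∎

**Lemma 2.** $\sum_{i,j}\gamma_{ij}^2\le4M^2$.

*Proof.* In the variables $\tilde y=y-u/2$ and $\tilde z=z-v/2$, inequality (4) reads
$$
(u-u')(\tilde z-\tilde z')+(v-v')(\tilde y-\tilde y')\ge0.
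$$
For the pairs that have contacts, consider the rectangles $(I_{ij}-u_i/2)\times(J_{ij}-v_j/2)\subset[-1,1]^2$. Suppose that two of them share an interior point. For small $t>0$ we could then choose contacts with $\tilde z-\tilde z'=-t(u-u')$ and $\tilde y-\tilde y'=-t(v-v')$, violating the display. So the total area is at most 4. By (5), $\gamma_{ij}^2\le M^2|I_{ij}||J_{ij}|$. ∎

For a set $E$ of vertices, let $\partial E$ be the total $\gamma$-weight of the pairs with exactly one end in $E$. Call a nonempty $E$ *$\eta$-closed* if $\partial E\le\eta|E|$. Its numbers of rows and columns differ by at most $\partial E$. If $\eta\le1/2$, each is therefore at least $|E|/4$.

An *$\epsilon$-harm contact* has $y\le\epsilon$ and $z\ge1-\epsilon$. An *$\epsilon$-benefit contact* has $y\ge1-\epsilon$ and $z\le\epsilon$.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $\eta_1(\epsilon)\in(0,1/2]$ with the following property. Every $\eta_1(\epsilon)$-closed set contains both ends of an $\epsilon$-harm contact, and both ends of an $\epsilon$-benefit contact.*

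*Proof.* By reflection and Lemma 1, it suffices to find $i,j\in E$ with $a_{ij},b_{ij}\le\epsilon$. Let $E$ be $\eta$-closed and suppose that there is no such pair. Then $\eta|E|>m\epsilon$, since otherwise (5) shows that the first row and first column of $E$ would do.

For $q\le|E|/4$, let $E_q$ be the block formed by the first $q$ rows and first $q$ columns of $E$. Call a vertex of this block *light* if its weight within $E_q$ plus its weight leaving $E$ is at most $m\epsilon$. By (5), a light row and a light column would form the required pair. So either no row or no column is light, and
$$
\gamma(E_q)\ge m\epsilon q-\eta|E|.
$$

Let $q_0=\lceil2\eta|E|/(m\epsilon)\rceil\le3\eta|E|/(m\epsilon)$ and $q_l=\lceil4/(m\epsilon)\rceil^lq_0$. As long as $q_l\le|E|/4$, the shell $E_{q_l}\setminus E_{q_{l-1}}$ has weight at least $m\epsilon q_l/2-q_{l-1}\ge m\epsilon q_l/4$. It has at most $q_l^2$ entries, so by Cauchy–Schwarz it contributes at least $(m\epsilon/4)^2$ to $\sum\gamma_{ij}^2$.

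The number of shells tends to infinity as $\eta\to0$, uniformly in $|E|$. For small $\eta$ this contradicts Lemma 2. ∎

**Lemma 4.** *Let $\epsilon\le\epsilon_0=(2-B)/8$. Let $(u,y,v,z)$ be an $\epsilon$-harm contact and $(u',y',v',z')$ an $\epsilon$-benefit contact. Then the benefit contact does not precede the harm contact, and $u'-v'\le u-v+8\epsilon$.*

*Proof.* With $p=u'-u$ and $q=v-v'$, inequality (4) gives $p(z-z')+q(y'-y)\le pq$. Both $z-z'$ and $y'-y$ lie in $[1-2\epsilon,1]$.

If $p,q>0$, then $(1-2\epsilon)(p+q)\le pq\le B(p+q)/2$, which is false. If $p,q\le0$, then $p+q\le0$. If $pq\le0$, then $p+q\le2\epsilon(|p|+|q|)\le8\epsilon$. ∎

A *cross contact* of disjoint sets $E,E'$ has its row in one set and its column in the other. There are two types, according to which set contains the row.

**Lemma 5.** *There are $\eta,\theta>0$ such that any two disjoint $\eta$-closed sets $E,E'$ have (a) cross contacts of both types, and (b) two cross contacts whose residuals differ by at least $\theta$.*

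*Proof.* Set
$$
\eta_0=\eta_1(\epsilon_0),\quad\theta=\frac{\eta_0}{2M},\quad\epsilon=\min\Big(\epsilon_0,\frac\theta{10}\Big),\quad\tau=\frac{\eta_1(\epsilon)}4,\quad\eta=\frac{\tau\eta_0}2.
$$

(a) A *cell* of $E$ is a pair in $E$ with $\gamma_{ij}>0$. Suppose that a cell $(i,j)$ of one set and a cell $(i',j')$ of the other satisfy $i<i'$ and $j>j'$. Then $a_{ij'}\le a_{ij}<1$ and $b_{ij'}\le b_{i'j'}<1$. By Lemma 1, $(i,j')$ has a contact, and by reflection so does $(i',j)$.

Otherwise, each cell of $E$ precedes or follows each cell of $E'$. We show that this is impossible. Assume without loss of generality that the median row of $E$ comes before that of $E'$. Let $\mathcal C$ consist of the cells of $E$ that precede every cell of $E'$ lying at or after the median row of $E'$. Let $\mathcal C'$ consist of the cells of $E'$ that follow every cell in $\mathcal C$. Let $U,U'$ be their vertex sets.

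Two cells of $E$ that share a vertex stand in the same order relation to each cell of $E'$. Hence no cell joins $U$ to $E\setminus U$, and $\partial U\le\eta|E|$. The set $U$ contains every row of $E$ up to the median that belongs to a cell. At most $\eta|E|$ rows belong to no cell, so $|U|\ge(1/8-\eta)|E|\ge|E|/16$. Thus $U$ is $\eta_0$-closed, and likewise $U'$.

By Lemma 3, $U$ contains an $\epsilon_0$-benefit contact and $U'$ contains an $\epsilon_0$-harm contact. The first precedes the second, contradicting Lemma 4.

(b) Deleting the first $\lfloor\tau|E|\rfloor$ rows of $E$ leaves an $\eta_1(\epsilon)$-closed set. So $E$ contains an $\epsilon$-harm contact on a pair $(i,j)$, with at least $\tau|E|$ rows of $E$ at or before $i$. Choose $(i',j')$ in $E'$ in the same way, and assume by symmetry that $i<i'$. We claim that some cross contact satisfies
$$
r\le\epsilon-\theta-(u-v),\tag{6}
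$$
where $(u,v)$ is the position of an $\epsilon$-harm contact.

If $j>j'$, then $a_{ij'},b_{ij'}\le\epsilon$. So $(i,j')$ itself has an $\epsilon$-harm contact, and (6) holds.

If $j<j'$, let $U$ consist of the rows of $E$ before $i'$ and the columns of $E$ before $j'$. Then $|U|\ge\tau|E|$. Suppose that some row $l\in U$ has $a_{lj'}\le1-\theta$. Since $b_{lj'}\le\epsilon$, Lemma 1 gives a contact on $(l,j')$ with $y-z\le\epsilon-\theta$. As $u_l>u_{i'}$, it satisfies (6). A column $l\in U$ with $b_{i'l}\le1-\theta$ gives (6) in the same way.

If neither exists, (5) shows that each vertex of $U$ sends weight at most $M\theta$ to indices at or after $j'$ (for rows) or $i'$ (for columns). Therefore
$$
\partial U\le M\theta|U|+\eta|E|\le\eta_0|U|.
$$
Then $U$ contains an $\epsilon_0$-benefit contact that precedes $(i',j')$, contradicting Lemma 4. This proves the claim.

By reflection, another cross contact has $r\ge\theta-\epsilon-(u'-v')$, where $(u',v')$ is the position of an $\epsilon$-benefit contact. By Lemma 4, the two residuals differ by at least $2\theta-10\epsilon\ge\theta$. ∎

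### A.3 From rigidity to strong concavity

Let $\Lambda$ be the expression in braces in (1). Write $\Delta=h_i-h_j$, and let $\sigma^\pm\ge0$ be the slack of $f^\pm$ for its own transformation. Averaging the two costs gives
$$
\Lambda=\mathbb E_\Pi\{\Delta^2+(\sigma^++\sigma^-)/2\}.\tag{7}
$$
Define $D_i^\pm(y)=f_1^\pm(i,y)-\psi_i(y)$ on rows and $D_j^\pm(z)=\psi_j(z)-f_0^\pm(j,z)$ on columns. At every contact, whether or not it lies in the support of $\Pi$,
$$
D_i^\pm(y)-D_j^\pm(z)=\pm2\Delta r-\Delta^2-\sigma^\pm.\tag{8}
$$
Let $(V,V')$ be the two ends, in random order, of a pair drawn from $\Pi$. Then $V$ is uniform on the vertices.

**Step 1: variation within a vertex.** Put $e_V=\mathrm{TV}(D_V^+)+\mathrm{TV}(D_V^-)$. We show that $\mathbb Ee_V^2\le C\Lambda$, by a standard approximate-subgradient argument (compare Ford, 2026, Lemma 2.4).

Fix a row $i$ and let $F=f_1^+(i,\cdot)$. At $\Pi$-almost every point of this row, $\psi_i'(y)=2(u_i-v_j)$. Feasibility of $f^+$ then gives, for all $y'$,
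$$
F(y')-F(y)\le\{\psi_i'(y)+2\Delta\}(y'-y)+\sigma^+.
$$
Take $y'=y\pm\rho$ and use the concavity of $F$. For almost every $y\in(\rho,1-\rho)$,
$$
|(D_i^+)'(y)|\le2|\Delta|+F'(y-\rho)-F'(y+\rho)+\sigma^+/\rho .
$$
All slopes of $F$ and $\psi_i$ lie in $[-4,4]$, and the outcome density is at least $m$. Integration therefore yields, for every $\rho>0$,
$$
\mathrm{TV}(D_i^+)\le32\rho+m^{-1}\mathbb E_\Pi(2|\Delta|+\sigma^+/\rho\mid i).
$$
Optimize over $\rho$, square, and use (7). The other sign and the columns are treated identically.

Now define
$$
\xi_V=\{h_V,D_V^+(0),D_V^-(0)\}\in\mathbb R^3,\qquad\varrho=\|\xi_V-\xi_{V'}\|_1+e_V+e_{V'}.
$$
Since $\Delta$ and $\sigma^\pm$ are bounded, (7) and (8) give $\mathbb E\varrho^2\le C\Lambda$. Below, $|\cdot|$ is the maximum norm.

**Step 2: closed sets have nearly equal $\xi$.** Let $E,E'$ be disjoint and $\eta$-closed. Suppose that on each of them $e\le\ell$ and $\xi$ has diameter at most $\ell$. Let $(W,W^+,W^-)$ be the difference between a value of $\xi$ on $E$ and a value on $E'$.

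Let $r$ be the residual of a cross contact with row in $E$, and $r'$ that of one with row in $E'$. Both exist by Lemma 5(a). Dropping the nonpositive terms in (8) gives
$$
W^\pm\le\pm2Wr+16\ell,\qquad-W^\pm\le\mp2Wr'+16\ell.
$$
Adding these inequalities, for both signs, gives $|W||r-r'|\le16\ell$. By the triangle inequality, any two cross contacts then satisfy the same bound with $32\ell$. Lemma 5(b) implies $|W|\le32\ell/\theta$, and hence $|W^\pm|\le6|W|+16\ell$. Therefore
$$
\operatorname{diam}\xi(E\cup E')\le K\ell,\qquad K=16+192/\theta.\tag{9}
$$

**Step 3: a Cheeger-type argument.** We use random partitions, as in Lee et al. (2014). Translate $\xi$ so that each coordinate of $\xi_V$ has median zero. Put $\ell_0=7(\mathbb E\varrho^2)^{1/2}/\eta$ and fix $\ell>\ell_0$.

Partition $\mathbb R^3$ by a uniformly shifted grid of side $\ell$. Group the vertices with $e\le\ell$ according to the cube containing $\xi$. Call $(V,V')$ *cut* if its ends are not in a common group. Given $(V,V')$, this has probability at most $\varrho/\ell$. By Markov's inequality, we can fix a shift for which
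$$
\Pr(\text{cut})\le\frac{3\,\mathbb E\varrho}\ell,\qquad
\Pr\{\text{cut},\ |\xi_V|>(K-1)\ell\}\le\frac3\ell\,\mathbb E[\varrho\,1\{|\xi_V|>(K-1)\ell\}].
$$

Call a vertex *bad* if it is not in an $\eta$-closed group. Given that $V$ lies in a particular group that is not $\eta$-closed, the pair is cut with probability more than $\eta$. If $e_V>\ell$, it is always cut. Hence $\Pr(V\text{ is bad})\le\Pr(\text{cut})/\eta<1/2$.

The remaining vertices have mass above $1/2$, so they meet both sides of each coordinate median. By (9), they satisfy $|\xi|\le K\ell$. Thus every vertex with $|\xi|>K\ell$ is bad, and its whole group, if it has one, satisfies $|\xi|>(K-1)\ell$. It follows that
$$
\Pr(|\xi_V|>K\ell)\le\frac3{\eta\ell}\,\mathbb E[\varrho\,1\{|\xi_V|>(K-1)\ell\}].
$$
Multiplying by $2K^2\ell$ and integrating over $\ell>\ell_0$ gives
$$
\mathbb E|\xi_V|^2\le K^2\ell_0^2+\frac{6K^2}{\eta(K-1)}\,\mathbb E(\varrho|\xi_V|).
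$$
By Cauchy–Schwarz, $\mathbb E|\xi_V|^2\le C\,\mathbb E\varrho^2\le C\Lambda$.

Finally, $\Delta_{g-g'}=2(h_i-h_j)$. Also, $(f_1-f_1')+(f_0-f_0')=(D_i^+-D_i^-)-(D_j^+-D_j^-)$, which is at most $2|\xi_i-\xi_j|+e_i+e_j$ in absolute value. The TV terms are bounded by $e$. Squaring and averaging over independent $i$ and $j$ proves (1). ∎

## Appendix B. Proofs of the remaining results

### B.1 Proof of Theorem 2

In case (ii), a maximizer exists by compactness. Taking $(g',f')=(g^*,f^*)$ in (1) gives (2).

For case (i), we first bound the range of a maximizer. Fix $x$ and a finite partition of the surrogate space, discarding parts that are null in both arms. Among functions constant on the parts, $\mathcal R_x$ has a maximizer $g$, because $\mathcal R_x(g)\le2\|g\|_x-\|g\|_x^2$. Shift $g$ so that its minimum is 0, and let $G$ be its maximum. We claim that $G\le B_0=2-1/(2M)$, and may assume $G\ge1$.

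By the minimax theorem, there is a coupling that is optimal for $g$ and under which $g$ maximizes the expected utility. Its support satisfies (4), and $\mathbb E(r\Delta_h)=0$ for every $h$ constant on the parts.

Taking $h=1(g=G)$ gives $\mathbb E\{r1(u=G)\}=\mathbb E\{r1(v=G)\}$. After exchanging the arms if necessary, we may assume $\mathbb E(r\mid u=G)\ge0$. Draw $(G,y,v,z)$ from this conditional law. Similarly, either $\mathbb E(r\mid u=0)\le0$ or $\mathbb E(r\mid v=0)\ge0$. Independently draw $(u',y',v',z')$ from the corresponding conditional law. Assumption 1 gives $\mathbb Ey\le1-1/(2M)$.

If $u'=0$, then (4) gives $(v-v')-(z-z')\le|y-y'|$. Together with $\mathbb E(r-r')\ge0$, this yields
$$
G\le\mathbb E(y-y'+|y-y'|)\le2\,\mathbb Ey\le B_0.
$$

If $v'=0$, then (4) gives $(G-u')z+v(1-y')\ge(G-u')v$. Equivalently,
$$
(G-u'-1+y')(v-z)\le z(1-y')\le1.
$$
The two factors are independent. Their means are at least $G-1+\mathbb Ez'$ and $G-\mathbb Ey$, respectively. Both are at least $G-1+1/(2M)$, so again $G\le B_0$.

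Any bounded transformation is a uniform limit of finitely valued ones. Apply the claim at each $x$ to the level sets of such a function, selecting the maximizer measurably. It follows that the supremum of $\mathcal R$ over bounded transformations equals its supremum over those with values in $[0,B_0]$.

The latter set is weakly compact in $L_2$ of the pooled target law of $(S,X)$. The functional $\mathcal R$ is concave and upper semicontinuous, so it has a maximizer $g^*$ there. Theorem 1 with $B=2-1/(4M)$ gives (2).

If $g\ge0$ is any other bounded maximizer, then $(1-t)g^*+tg$ is a maximizer in $\mathcal G$ for small $t>0$. By (2), $\|g-g^*\|=0$. ∎

### B.2 Proof of Theorem 3

We first show that any certificate, or difference of certificates, $\phi$ satisfies
$$
\Big|\int\phi_a\,d(\widehat P_{a,x}-P_{a,x})\Big|\le C(\delta_x\|\phi\|_{*,x}+\delta_x^2).\tag{10}
$$
Center $\phi_a$ under $P_{a,x}$. Its variance is at most $\|\phi\|_{*,x}^2$. With $\bar\phi(s)=\int\phi_a\,d\widehat F_a$, the integral in (10) equals
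$$
\iint\phi_a\,d(\widehat F_a-F_a)\,d\mu_{a,x}+\int\bar\phi\,d(\widehat\mu_{a,x}-\mu_{a,x}).
$$
Integration by parts bounds the first term by $\delta_x\|\phi\|_{*,x}$. For the second, write $\widehat\mu-\mu=2\sqrt\mu(\sqrt{\widehat\mu}-\sqrt\mu)+(\sqrt{\widehat\mu}-\sqrt\mu)^2$. Then use the boundedness of $\bar\phi$ and $\|\bar\phi\|_{L_2(\mu)}\le2\|\phi\|_{*,x}$. This proves (10).

Now take any covariate law $\mathbb Q'$ and any class as in Assumption 2, with optimal certificate $f'$. Suppose that $\widehat f$ certifies a member of the class, and that its value under $(\mathbb Q',\widehat P)$ is at least that of $f'$ minus $\zeta$. Let $\Gamma=\mathcal V(f')-\mathcal V(\widehat f)$, computed under $(\mathbb Q',P)$, and let $\delta^2=\int\delta_x^2\,d\mathbb Q'$. By (10) and (2), $\Gamma\le\zeta+C(\delta\sqrt\Gamma+\delta^2)$. Hence
$$
\Gamma\le C(\delta^2+\zeta).\tag{11}
$$
Taking $\mathbb Q'=\mathbb Q_X$ and $\zeta=1/n$ proves case (i).

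In case (ii), take $\mathbb Q'=\mathbb Q_N$. By (11) and Markov's inequality, $\widehat g$ maximizes $\mathbb Q_N\mathcal R_X(g)$ to within $O_p(r_n^2+n^{-1})$. Every coupling satisfies $\mathbb E_x\Delta_h^2\le2\|h\|_x^2$, so
$$
|\mathcal R_x(g)-\mathcal R_x(g')|\le C\|g-g'\|_x\le2C\|g-g'\|_\infty.
$$
Thus the functions $x\mapsto\mathcal R_x(g)-\mathcal R_x(g^*)$ are bounded and have bracketing entropy $O(\epsilon^{-\alpha})$. By (2), their second moments are at most $C\{\mathcal R^*-\mathcal R(g)\}$.

For such a class, the regret of an approximate empirical maximizer is of the order of its tolerance plus $N^{-2/(2+\alpha)}$ (van der Vaart and Wellner, 1996, Theorem 3.4.1 and Lemma 3.4.2). This bounds $\mathcal R^*-\mathcal R(\widehat g)$. Applying (11) to the class $\{\widehat g\}$ and the law $\mathbb Q_X$ gives $\mathcal R(\widehat g)-\mathcal V(\widehat f)\le C\delta_n^2$.

The remaining assertions follow from (2) and $\mathcal V(\widehat f)\le\mathcal R(\widehat g)$. ∎

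### B.3 Proof of Theorem 4

**Upper bound.** Let $K_b$ be the kernel of orthogonal projection onto piecewise polynomials of degree $\lfloor\beta\rfloor$ on cubes of side $b$. Estimate $p_aF_a$ by
$$
\widehat J_a(s,x,y)=\frac1{n\pi_a}\sum_i1(A_i=a,\,Y_i\le y)\,K_b\{(s,x),(S_i,X_i)\}.
$$
The bias is $O(b^\beta)$, uniformly. Symmetrization and Doob's inequality, applied along the order of the $Y_i$, give
$$
\mathbb E\sup_y|\widehat J_a-\mathbb E\widehat J_a|^2\le C/(nb^{d+p}).
$$
Put $\widehat p_a=\max\{\widehat J_a(\cdot,1),m\}$, and let $\widehat\mu_{a,x}$ have density proportional to $\widehat p_a(\cdot,x)$. Let $\widehat F_a$ be the running maximum in $y$ of $\widehat J_a/\widehat p_a$, clipped to $[0,1]$ and set to 1 at $y=1$. Since $m\le p_a\le L$, these operations increase the errors by at most a constant factor. Choose $b\asymp n^{-1/(2\beta+d+p)}$ and apply Theorem 3.

**Lower bound.** Take $\mathcal S_1=[0,1]^d$ and $\mathbb Q_X=\mathbb P_X$. Let $X$, $S^{(1)}$ and $S^{(0)}$ be independent and uniform, and let $t$ be the first coordinate of $S^{(1)}$.

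Place of order $b^{-(d+p)}$ disjoint smooth bumps, of width $b$ and height $\epsilon b^\beta$, in the region $\{(s,x):0.4<t<0.6\}$. Let $\chi$ be the sum of any subset of them. Since $\beta\ge1$, we have $|\partial_t\chi|\le1/2$ for small $\epsilon$. Given $(S^{(1)},X)$, let $Y^{(1)}$ have density $1+12(\bar y-\frac12)(y-\frac12)$, whose mean is
$$
\bar y=\tfrac12+\tfrac14(t+\chi-\tfrac12).
$$
Let $G_x$ be the distribution function of $t+\chi$ given $X=x$, and put $T=G_X(t+\chi)$. Then $G_x$ is 2-Lipschitz, $T$ is uniform given $X$, and $T=t$ for $t\notin[1/3,2/3]$.

We construct $Y^{(0)}$ and a function $\phi(S^{(1)},X)$ together.

- For $t\in[1/3,2/3]$, put $Y^{(0)}=\frac12+(T-\frac12)/32$ and $\phi=\bar y-Y^{(0)}$. Both increase with $t+\chi$.
- For $t<1/3$, put $\phi=-7/192$ and $z_0=\frac12-\frac1{192}$. Then $\bar y-\phi=z_0-(\frac13-t)/4$. If $t\ge1/6$, set $Y^{(0)}=\bar y-\phi$. If $t<1/6$, draw $Y^{(0)}$ from a density on $[0,z_0]$ with mean $\bar y-\phi$, bounded above and below uniformly in $t$.
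- For $t>2/3$, use the mirror image of this construction.

Given $(S^{(0)},X)$, the law of $Y^{(0)}$ is fixed, does not depend on $\chi$, and has a density bounded above and below. So all these distributions lie in $\mathcal P_\beta$.

Let $g=1+\phi$ on $\mathcal S_1$ and $g=1$ on $\mathcal S_0$. The constructed coupling is least favorable for $g$, because $Y^{(0)}$ and $\phi$ are comonotone given $X$. Under it, $\Delta_Y-\Delta_g$ has mean zero given $(S^{(1)},X)$, and also given $(S^{(0)},X)$. Hence no transformation has greater utility under this coupling, and $g=g^*$.

For two choices $\chi,\chi'$, the Lipschitz bound gives
$$
\mathbb E|T-T'|\le2\,\mathbb E|\chi-\chi'|+2\,\mathbb E\!\int|G_X-G_X'|\le4\,\mathbb E|\chi-\chi'|.
$$
Since $\phi-\phi'=(\chi-\chi')/4-(T-T')/32$, we obtain $\|g-g'\|\ge\mathbb E|\phi-\phi'|\ge\mathbb E|\chi-\chi'|/8$.

The Varshamov–Gilbert lemma supplies $\exp(c\,b^{-(d+p)})$ choices of $\chi$ separated by order $\epsilon b^\beta$. Their Kullback–Leibler divergences are $O(n\epsilon^2b^{2\beta})$. Take $b\asymp n^{-1/(2\beta+d+p)}$ and $\epsilon$ small. The standard many-hypothesis bound (Tsybakov, 2009, Theorem 2.5) gives the lower bound for $\|\widehat g-g^*\|^2$, and (2) transfers it to the regret. ∎

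### B.4 Proof of Theorem 5

Condition on the training data for one fold. The mean of (3) on that fold is
$$
\mathcal V(\widehat f)+\sum_a\int(\widehat w-w)(x)\Big\{\int\widehat f_a\,d(P_{a,x}-\widehat P_{a,x})\Big\}d\mathbb P_X(x).
$$
By (10), the inner integral is $O(\delta_x)$, so the sum is $o_p(n^{-1/2})$. By Theorem 3, $\mathcal V(\widehat f)=\mathcal R^*-o_p(n^{-1/2})$ and $\|\widehat f-f^*\|_*=o_p(1)$.

The latter bound controls, in $L_2$ of the target law, the conditional mean of $\widehat f_1+\widehat f_0-f_1^*-f_0^*$ and the conditionally centered part of each $\widehat f_a-f_a^*$. Together with (10) and Assumptions 3 and 4, it shows that both summands in (3) converge in $L_2$ to their starred versions.

By Chebyshev's inequality, replacing the centered summands by their limits changes the estimator by $o_p(n^{-1/2})$. The central limit theorem gives the stated limit. The same $L_2$ convergence gives consistency of the sample variances.

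For efficiency, perturb $\mathbb Q_X$ and $P_{a,x}$ along a submodel with bounded scores and parameter $t$. By Cauchy–Schwarz and (2), every certificate $f$ of a member of $\mathcal G$ satisfies
$$
\mathcal V_t(f)-\mathcal V_t(f^*)\le-C^{-1}\|f-f^*\|_*^2+O(|t|)\,\|f-f^*\|_*\le O(t^2).
$$
So $\mathcal R_t^*=\mathcal V_t(f^*)+O(t^2)$. Hence $\mathcal R^*$ has the same pathwise derivative as the transported mean $\mathcal V(f^*)$ with $f^*$ held fixed. The two centered starred summands represent that derivative and lie in the tangent space, so $\sigma^2$ is the efficiency bound.

Finally, if $\sigma^2=0$, then $f_1^*$ is almost surely constant in $y$. Under a least favorable coupling, $\partial_yf_1^*=2\Delta_{g^*}$ almost surely. Thus $\Delta_{g^*}=0$ under that coupling, and $\mathcal R^*=0$. ∎
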